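\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\boldsymbol{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hL}{\hat{\mathcal{L}}_{\mathcal{S}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\done}{\hfill$\square$}

\title{PAC-Bayesian Generalization Bounds for\\ Multilayer Perceptrons that Fit Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether minimizing the cross entropy, with no regularizer and no assumption on the labels, makes a Multilayer Perceptron (MLP) generalize.
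For ReLU MLPs of sufficient constant depth, we prove that the Gaussian volume of the minimizers is at least the likelihood of every narrow MLP, up to a factor $e^{-o(n)}$, where $n$ is the sample size.
This has three consequences: (i) almost all minimizers obey an explicit PAC-Bayesian bound; (ii) their test error converges to the nearest neighbor error, which is at most twice the Bayes error; and (iii) their plurality vote approaches the Bayes error, on average over sample sizes.
The results hold for widths between order $\sqrt n$ and $o(n/\log n)$, and both ends of this range are optimal up to logarithmic factors.
The closest earlier guarantee is for threshold networks with binary weights and binary inputs.
\end{abstract}

\section{Introduction}

A generalization bound for neural networks should be non-vacuous, apply without explicit regularization, and respond correctly to the architecture, the sample size and the noise in the labels.
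Lan, Guo and Barner \cite{lan} proposed criteria of this kind.
Their Theorem 4 asserts that minimizing the cross entropy of an MLP amounts to Bayesian variational inference, and hence guarantees a PAC-Bayesian bound.
At zero training loss, their Corollary 2 bounds the cross entropy risk by a constant times $1-\sqrt[n]{\delta P_{\cS}(Y|X)}$, where the evidence $P_{\cS}(Y|X)$ is left unevaluated.

That statement needs repair. Take a network that fits the sample but errs with positive probability, and scale up its output layer. The training loss tends to zero and the cross entropy risk tends to infinity, while the proposed bound stays finite.
A rigorous version bounds the classification error of a \emph{random} minimizer, and has the prior volume of the minimizers in place of the evidence \cite{mcallester,valle}.
The problem is then to estimate this volume.

Existing estimates for real weights assume that a small network fits the sample \cite{buzaglo,madhow}, which fails once a constant fraction of the labels is noise.
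For noisy labels, the best result we know is that of Harel \textit{et al.}\ \cite{harel}. They treat threshold networks with binary weights and binary inputs. When the labels of a teacher are flipped independently at a constant rate $\epsilon$, they obtain the error $2\epsilon(1-\epsilon)+o(1)$.\footnote{Appendix \ref{related} compares these works with ours and credits the tools we borrow.}
Their argument fixes the weights that store the noise, at one bit each. Fixing a real weight to polynomial precision costs order $\log n$ nats, so the same argument would give a vacuous bound for an ordinary MLP.

In this paper, we treat ordinary MLPs: ReLU activations, Gaussian weights, real inputs, many classes and arbitrary labels.
We prove that (i) the volume of the minimizers dominates the likelihood of every narrow MLP, with the optimal constant $1$ in the exponent (Theorem 2); (ii) this gives a bound of the form sought in \cite{lan}, and determines the limiting test error exactly (Theorem 3 and Corollary 2); and (iii) our range of widths can be enlarged by logarithmic factors at most (Section \ref{reflect}).
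The main idea is to leave the storage weights random. We fix about $\sqrt n$ other weights so that a random block of one weight matrix acts as a hash table, which adds independent Gumbel noise to the logits of each training input.

The results have three limitations. They need at least six hidden layers, whereas the running example of \cite{lan} has two. They describe almost all minimizers, and not the particular one that SGD finds. Finally, the constants are not optimized, so we claim no numerical bound on benchmark data.

\section{PAC-Bayesian Theory}

Let $\mathcal X$ be the unit ball of $\R^M$ and $\mathcal Y=\{1,\dots,L\}$. The sample $\cS=\{(x_i,y_i)\}_{i=1}^n$ is drawn \textit{i.i.d.}\ from a distribution $\cD$ on $\mathcal X\times\mathcal Y$, whose conditional label distribution is $P(l|x)$.
A map $u:\mathcal X\to\R^L$ has the Gibbs distribution and the empirical cross entropy
\begin{equation}
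Q_u(l|x)=\frac{e^{u_l(x)}}{\sum_{l'}e^{u_{l'}(x)}},\qquad
\hL(u)=-\frac1n\sum_{i=1}^n\log Q_u(y_i|x_i).
\end{equation}
We also write $\hL(P)=-\frac1n\sum_i\log P(y_i|x_i)$.

The MLP has $D$ layers of weights and $m$ neurons in each hidden layer. With $\sigma(z)=\max(z,0)$,
\begin{equation}\label{mlp}
h_0=x,\qquad h_j=\sqrt{2/m}\;\sigma(W_jh_{j-1}+b_j)\quad(1\le j<D),\qquad f_\theta(x)=W_Dh_{D-1}+b_D .
\end{equation}
The prior $\pi$ makes all weights and biases independent $\mathcal N(0,1)$ variables, so \eqref{mlp} is the usual fan-in scaling.
The prediction is $\hat y_\theta(x)=\arg\max_l f_{\theta,l}(x)$, with ties going to the smallest index. At a fixed $x$, ties have prior probability zero.
The test error is $\err(\theta)=\Pr_{\cD}[\hat y_\theta(x)\ne y]$.

\paragraph{Definition 1:} the minimizers of the cross entropy.

Let $\cM_{\cS}$ be the set of $\theta$ with $f_{\theta,y_i}(x_i)>f_{\theta,l}(x_i)$ for all $i$ and all $l\neq y_i$.
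These are exactly the $\theta$ for which $\hL(cf_\theta)\to0$ as $c\to\infty$, and we call them \emph{minimizers}.
Their volume is $V_{\cS}=\pi(\cM_{\cS})$. A \emph{random minimizer} is a draw from $\rho_{\cS}=\pi(\cdot\,|\,\cM_{\cS})$, so that $\KL[\rho_{\cS}\|\pi]=-\log V_{\cS}$. If $V_{\cS}=0$, we put $\rho_{\cS}=\pi$ instead.

\paragraph{Theorem 1:} the PAC-Bayesian inequality for a single draw (see \cite{blanchard,catoni}).

Let $\Phi(\theta,\cS)\ge0$ satisfy $\E_{\cS}[\mathbf 1(\theta\in\cM_{\cS})\Phi(\theta,\cS)]\le1$ for every $\theta$. With probability at least $1-\delta$ over $\cS\sim\cD^n$ and $\theta\sim\rho_{\cS}$,
\begin{equation}
V_{\cS}\,\Phi(\theta,\cS)\le1/\delta .
\end{equation}

\textit{Proof:} the left side has expectation $\E_{\theta\sim\pi}\E_{\cS}[\mathbf 1(\theta\in\cM_{\cS})\Phi]\le1$. Apply Markov's inequality. \done

\section{A Probabilistic Explanation for Cross Entropy Minimizers}

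This section compares the volume $V_{\cS}$ with the likelihood of a narrow network, and then with the Bayesian evidence.
Throughout, $D=J+6$ with $J\ge1$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $D$, and may change from line to line.

\paragraph{Definition 2:} reference networks and separated samples.

For $k,B\ge1$, let $\cU$ be the set of ReLU networks $u:\mathcal X\to\R^L$ with $J$ hidden layers of at most $k$ neurons, no scale factors, and all parameters in $[-B,B]$. Networks with fewer hidden layers are included by adding identity layers.
The sample is \emph{separated} if $\|x_i-x_{i'}\|\ge n^{-J/5}$ for all $i\ne i'$.
The class $\cU$ is used only in the analysis, and the learner does not know it.

\paragraph{Theorem 2:} the volume of the minimizers dominates the likelihood.

There is a constant $C$ with the following property. Suppose that
\begin{equation}\label{size}
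n\ge C,\qquad 2\le L\le n,\qquad m\ge C(k+L\sqrt n).
\end{equation}
Then every separated sample, whatever its labels, satisfies
\begin{equation}\label{volume}
-\log V_{\cS}\le n\min_{u\in\cU}\hL(u)+\Gamma,
\end{equation}
where
\begin{equation}\label{gamma}
\Gamma=C\Big[m\log n+\big(k^2+(k+n^{1/4})M+L^2\sqrt n\log^2n\big)\log(mMB)\Big].
\end{equation}

The proof uses three lemmas, which are proved in Appendix \ref{lemmas}. In all three, $n$ is large and $L\le n$.

\paragraph{Lemma 1:} a wide Gaussian is nearly uniform modulo one.

Let $w\sim\mathcal N(0,1)$ and $z\in\R$. If $s^2\ge\log n$, the density of $(sw+z)\bmod1$ is within $n^{-10}$ of $1$. If $s^2=\log n$, the part of this density that comes from $|w|\le\log n$ is at least $1-1/n$ everywhere.

\paragraph{Lemma 2:} a narrow network hashes a separated sample.

Let $r=\lfloor\log_2n\rfloor+1$. There are integers $q_1,\dots,q_r$ with $\sum_j2^{q_j}\le20\sqrt n$, a partition of $\{1,\dots,n\}$ into possibly empty sets $I_1,\dots,I_r$, and a ReLU network with the following properties.
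It has $J$ hidden layers of width $O(n^{1/4})$, and its parameters are bounded by $(nM)^C$.
On each $x_i$ it outputs bit strings $a_j(x_i),c_j(x_i)\in\{0,1\}^{q_j}$ for $j=1,\dots,r$. Moreover,
\begin{equation}\label{private}
\big(a_j(x_i),c_j(x_i)\big)\ne\big(a_j(x_{i'}),c_j(x_{i'})\big)
\quad\text{if } i\in I_j,\ i'\in I_j\cup\dots\cup I_r,\ i'\ne i .
\end{equation}

\paragraph{Lemma 3:} a periodic function samples from a Gibbs distribution.

For each $K\ge1$ there is a continuous, $1$-periodic, piecewise linear function $G$, with $O(n^{1/4}\log n)$ pieces per period and with values and slopes bounded by $Kn^C$, such that the following holds. For all $z\in[-K,K]^L$, all $y\in\mathcal Y$, and independent uniform $U_1,\dots,U_L\in[0,1]$,
\begin{equation}
\Pr\big[z_y+G(U_y)\ge z_l+G(U_l)+n^{-1/2}\text{ for all }l\ne y\big]\ \ge\ e^{-CL/\sqrt n}\,\frac{e^{z_y}}{\sum_le^{z_l}} .
\end{equation}

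\medskip
\textit{Proof of Theorem 2:} fix a separated sample and $u\in\cU$. Choose $K=(mMB)^C$ so that $|u_l|\le K$ on $\mathcal X$, and put $A=r\log n$.

\medskip
\emph{Step 1: a core network.}
We first build a ReLU network without scale factors. One block $w$ of its weights, the \emph{table}, is left free in $[-\log n,\log n]$. All other parameters are \emph{fixed}. We only need to describe the network on the inputs $x\in\{x_1,\dots,x_n\}$.
Note that a single neuron can copy a nonnegative value, and that the Hamming distance $\Ham$ to a given string is an affine function of the bits.

\begin{itemize}
\item Layers $1,\dots,J$ run $u$ and the network of Lemma 2 side by side.
\item Layer $J+1$ holds the $O(\log^2n)$ bits and the $L$ values $u_l(x)+K$. These $L$ values are copied through all later hidden layers.
\item Layer $J+2$ copies the bits. For each $j\le r$ and $c\in\{0,1\}^{q_j}$, it also has a \emph{column neuron}
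\[
\chi_{j,c}(x)=\sigma\big(1-\Ham(c,c_j(x))\big)=\mathbf 1\big(c=c_j(x)\big).
\]
\item Layer $J+3$ has, for each $j\le r$, $a\in\{0,1\}^{q_j}$ and $l\le L$, a \emph{row neuron}
\[
\sigma\Big(\sum_{j',c}w_{(j,a,l),(j',c)}\,\chi_{j',c}(x)+A-2A\,\Ham(a,a_j(x))\Big).
\]
Exactly $r$ column neurons are active, so the sum lies in $[-A,A]$. Hence the row neuron is zero if $a\ne a_j(x)$, and equals the sum plus $A$ otherwise.
\item Layer $J+4$ adds up the row neurons of each label $l$. This gives $Z_l(x)+rA$, where
\begin{equation}\label{Z}
Z_l(x)=\sum_{j,j'\le r}w_{(j,a_j(x),l),(j',c_{j'}(x))}\in[-rA,rA].
\end{equation}
\item Layer $J+5$ has, for each $l$, one neuron for each linear piece of $Z_l\mapsto G(\sqrt{\log n}\,Z_l)$ on $[-rA,rA]$. There are $O(n^{1/4}\log^5n)=O(\sqrt n)$ pieces.
\end{itemize}
The output layer can therefore return the logits
\begin{equation}\label{core}
u_l(x)+G\big(\sqrt{\log n}\,Z_l(x)\big),\qquad l=1,\dots,L .
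\end{equation}

Every hidden layer has $O(k+L\sqrt n)$ neurons, which is at most $m$ by \eqref{size}. The fixed parameters are bounded by $(mMB)^C$.
We now count them, including those equal to zero.
The first $J$ layers have $O((k+n^{1/4})(M+k+n^{1/4}))$ parameters.
Every later fixed weight has at least one endpoint among $O(L+\log^2n)$ neurons: those of layers $J+1$ and $J+4$, the copies, and the outputs.
So the number of fixed parameters is
\begin{equation}\label{count}
p=O\big(k^2+(k+n^{1/4})M+L^2\sqrt n\log^2n\big).
\end{equation}

\medskip
\emph{Step 2: the probability that a random table fits the labels.}
Call a table \emph{good} if its entries lie in $[-\log n,\log n]$ and the logits \eqref{core} classify every $(x_i,y_i)$ with margin at least $n^{-1/2}$. Let the entries be independent $\mathcal N(0,1)$ variables.

For $i\in I_j$, call $w_{(j,a_j(x_i),l),(j,c_j(x_i))}$ the \emph{pivot} of $(i,l)$. By \eqref{private}, the $nL$ pivots are distinct entries.
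The pivot of $(i,l)$ occurs exactly once in $Z_l(x_i)$. Again by \eqref{private}, it occurs in another $Z_{l'}(x_{i'})$ only if $l'=l$ and $i'\in I_1\cup\dots\cup I_{j-1}$.

First reveal the entries that are not pivots. There are $O(n^2)$ of them, so with probability at least $1/2$ they all lie in $[-\log n,\log n]$.
Then reveal the pivots one example at a time, going through $I_r,I_{r-1},\dots,I_1$ in this order.
When example $i$ is reached, each $Z_l(x_i)$ is a known number plus its own unrevealed pivot.
By Lemma 1, the vector $(\sqrt{\log n}\,Z_l(x_i)\bmod1)_{l\le L}$ has conditional density at least $(1-1/n)^L$, even if we count only pivots in $[-\log n,\log n]$.
By Lemma 3, the conditional probability that these $L$ pivots are in range and that example $i$ has the required margin is at least $(1-1/n)^Le^{-CL/\sqrt n}Q_u(y_i|x_i)$. Multiplying over $i$ gives
\begin{equation}\label{table}
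\Pr[\text{the table is good}]\ge\exp\big(-n\hL(u)-CL\sqrt n\big).
\end{equation}

\medskip
\emph{Step 3: placing the core in the MLP.}
Let $\Theta=(mMB)^C$ bound the fixed parameters and the norms of all activation vectors of the core, for all tables in range. Put $\kappa=\sqrt{2/m}$ and $\gamma=\kappa/\Theta$.
Give each neuron $\nu$ of layer $j$ the factor $\lambda_\nu=\gamma^j$, with the inputs as layer $0$. The column neurons are the only exception, and receive the smaller factor $\gamma^{J+3}/\kappa$.
Multiply the weight from $\mu$ to $\nu$ by $\lambda_\nu/(\kappa\lambda_\mu)$, and the bias of $\nu$ by $\lambda_\nu/\kappa$.

Since $\sigma$ is positively homogeneous, in the parametrization \eqref{mlp} each hidden neuron now outputs $\lambda_\nu$ times its old value. The logits are multiplied by $\gamma^D/\kappa$.
The table entries are unchanged. All other weights leaving a column neuron are zero, so every fixed parameter now lies in $[-1,1]$. Every hidden activation vector has norm at most $\gamma\Theta\le1/2$.

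When the parameters are bounded by $\log n$, the activations and the logits are $(mM)^C$-Lipschitz in the parameters for the maximum norm. Hence there is $\tau=(mMB)^{-C}$ with the following property.
For every good table, moving each fixed parameter by at most $\tau$ keeps all $n$ margins positive and all activation norms at most $1$.
The standard Gaussian density exceeds $1/20$ on $[-2,2]$. Thus, independently of the table, the fixed parameters fall in this box with prior probability at least $(\tau/10)^p$.

\medskip
\emph{Step 4: switching off the other neurons.}
Condition on core parameters as in Steps 2 and 3. Let $\tilde h_j(x_i)$ be the activation vector of the core, padded with zeros, and let $\tilde h_0(x_i)=x_i$. These vectors have norm at most $1$.
Consider a neuron of hidden layer $j$ outside the core, with incoming weights $v$ and bias $b$, and put $t=\sqrt{2\log(2n)}$.
A union bound gives $\Pr[\max_i\langle v,\tilde h_{j-1}(x_i)\rangle\le t]\ge1/2$, and $\Pr[b\le-t]\ge n^{-2}$. So both events hold with probability at least $n^{-3}$, independently for different neurons.

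Suppose they hold for all hidden neurons outside the core. By induction on the layer, these neurons are zero on every $x_i$. The MLP then agrees with the core on the sample, whatever the remaining weights are. Therefore
\[
V_{\cS}\ \ge\ \exp\big(-n\hL(u)-CL\sqrt n\big)\cdot(\tau/10)^p\cdot n^{-3Dm},
\]
and \eqref{volume} follows from \eqref{count}. \done

\paragraph{Corollary 1:} minimizing the cross entropy attains the optimal PAC-Bayesian objective, up to $\Gamma$.

Assume \eqref{size} and fix separated inputs. Let $\pi'$ be any prior on $\cU$, with evidence $P_{\cS}(Y|X)=\E_{u\sim\pi'}\prod_iQ_u(y_i|x_i)$. For all labels,
\begin{equation}\label{elbo}
\KL[\rho_{\cS}\|\pi]\ \le\ \Gamma+\min_\rho\Big\{n\underset{u\sim\rho}{\E}\hL(u)+\KL[\rho\|\pi']\Big\}\ =\ \Gamma-\log P_{\cS}(Y|X).
\end{equation}
Conversely, if the labels are drawn from this Bayesian model, then $\KL[\rho_{\cS}\|\pi]\ge-\log P_{\cS}(Y|X)-\log(1/\delta)$ with probability at least $1-\delta$.

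\medskip
\textit{Proof:} the inequality in \eqref{elbo} follows from Theorem 2. The equality is the Gibbs variational principle, as used in \cite{germain}.
For the converse, the sets $\cM_{\cS}$ of different label vectors are disjoint. Hence $V_{\cS}/P_{\cS}(Y|X)$ has expectation at most $1$, and Markov's inequality applies. \done

\medskip
The expression in braces is the negative Evidence Lower Bound, so \eqref{elbo} is a quantitative form of the implication asserted in \cite[Theorem 4]{lan}. Taking $\pi'$ to be a point mass in the converse shows that the coefficient $1$ of $n\hL(u)$ in \eqref{volume} cannot be lowered.

\section{PAC-Bayesian Bounds for Cross Entropy Minimizers}

We now combine Theorems 1 and 2. The Bayes error and the asymptotic nearest neighbor error are
\begin{equation}
R^*=1-\E_x\max_lP(l|x),\qquad R_{\mathrm{NN}}=1-\E_x\sum_lP(l|x)^2 ,
\end{equation}
and they satisfy $R^*\le R_{\mathrm{NN}}\le2R^*$ \cite{cover}.
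Let $\cS_t$ consist of the first $t$ examples. Write $\bar Q_t(l|x)=\rho_{\cS_t}[\hat y_\theta(x)=l]$ for the share of their minimizers that predict $l$ at $x$. Let $\err^{\mathrm{vote}}_t$ be the test error of the vote $x\mapsto\arg\max_l\bar Q_t(l|x)$.

\paragraph{Theorem 3:} PAC-Bayesian generalization bounds with arbitrary labels.

Assume \eqref{size}. Fix any distribution $\cD$, any measurable $T:\mathcal X\times\mathcal Y\to[0,1]$ and any $\delta\in(0,1)$. Put
\[
\hL^*=\min_{u\in\cU}\hL(u),\qquad \cR=\max\big\{\hL^*-\hL(P),0\big\}+\frac{\Gamma+\log(2/\delta)}n .
\]
With probability at least $1-4\delta-\Pr[\cS\text{ is not separated}]$ over $\cS\sim\cD^n$ and $\theta\sim\rho_{\cS}$,
\begin{align}
\err(\theta)&\le1-\sqrt[n]{\delta e^{-\Gamma}}\;e^{-\hL^*},\label{a}\\
\big|\E_xT(x,\hat y_\theta(x))-\E_{(x,y)\sim\cD}T(x,y)\big|&\le2\sqrt{\cR},\label{b}\\
\frac1n\sum_{t=0}^{n-1}\err^{\mathrm{vote}}_t&\le R^*+\sqrt{8\cR}.\label{c}
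\end{align}
In particular, for $T(x,l)=1-P(l|x)$, inequality \eqref{b} reads $|\err(\theta)-R_{\mathrm{NN}}|\le2\sqrt{\cR}$.

\medskip
\textit{Proof:} on separated samples, Theorem 2 gives $-\log V_{\cS}\le n\hL^*+\Gamma$. In particular $V_{\cS}>0$, and $\theta\in\cM_{\cS}$ almost surely.

For \eqref{a}, note that a fixed $\theta$ belongs to $\cM_{\cS}$ with probability at most $(1-\err(\theta))^n$. Apply Theorem 1 with $\Phi=(1-\err(\theta))^{-n}$ and the convention $0\cdot\infty=0$.

For \eqref{b}, put
\[
\Delta=\frac1n\sum_iT(x_i,\hat y_\theta(x_i))-\E_xT(x,\hat y_\theta(x)),\qquad
\Phi=\frac{e^{n\Delta^2}}{2\prod_iP(y_i|x_i)} .
\]
Given $\theta$ and the inputs, at most one label vector has $\theta\in\cM_{\cS}$, and its probability cancels the product in $\Phi$.
For fixed $\theta$, Hoeffding's lemma shows that $\Delta$ is sub-Gaussian with variance proxy $1/(4n)$, so $\E e^{n\Delta^2}\le\sqrt2$.
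Theorem 1 therefore applies. Except with probability $\delta$, it gives
\[
n\Delta^2\le-\log V_{\cS}-n\hL(P)+\log(2/\delta)\le n\cR .
\]
A minimizer has $\hat y_\theta(x_i)=y_i$, so the first term of $\Delta$ equals $\frac1n\sum_iT(x_i,y_i)$. Except with probability $\delta$, this is within $\sqrt{\log(2/\delta)/(2n)}\le\sqrt\cR$ of its mean.

For \eqref{c}, the chain rule gives $V_{\cS}=\prod_{t=1}^n\bar Q_{t-1}(y_t|x_t)$. Let $d_t=1-\E_x\sum_l\sqrt{P(l|x)\bar Q_t(l|x)}$ be the mean squared Hellinger distance. Given the past, the factor
\[
e^{d_{t-1}}\sqrt{\bar Q_{t-1}(y_t|x_t)/P(y_t|x_t)}
\]
has expectation $e^{d_{t-1}}(1-d_{t-1})\le1$. Apply Markov's inequality to the product of these factors. Except with probability $\delta$,
\[
\sum_{t<n}d_t\le\tfrac12\big(-\log V_{\cS}-n\hL(P)\big)+\log(1/\delta)\le n\cR .
\]
Finally, $\err_t^{\mathrm{vote}}-R^*\le\E_x\|P(\cdot|x)-\bar Q_t(\cdot|x)\|_1\le\sqrt{8d_t}$, and Jensen's inequality gives \eqref{c}. \done

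\medskip
Since $e^{-n\hL^*}\ge P_{\cS}(Y|X)$ for every prior on $\cU$, inequality \eqref{a} implies $\err(\theta)\le1-\sqrt[n]{\delta e^{-\Gamma}P_{\cS}(Y|X)}$. This is the form proposed in \cite[Corollary 2]{lan}. The evidence need not be computed, because the training loss of any one narrow network can replace $\hL^*$ in \eqref{a}.
Inequality \eqref{b} says more. When $\cR$ is small, a fixed test $T$ cannot tell the predictions of a random minimizer from fresh labels.

\paragraph{Corollary 2:} the limiting test error for every label distribution.

Fix $\cD$. Suppose that for some $\beta>0$, two independent inputs satisfy $\Pr[\|x-x'\|\le s]=O(s^\beta)$ as $s\to0$, where the constant may depend on $\cD$. Fix a depth $D>6+10/\beta$, and let the width satisfy $m/\sqrt n\to\infty$ and $m\log n/n\to0$. Then, in probability,
\begin{equation}
\err(\theta)\to R_{\mathrm{NN}}\le2R^*,\qquad \frac1n\sum_{t<n}\err_t^{\mathrm{vote}}\to R^* .
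\end{equation}

\textit{Proof:} the sample fails to be separated with probability $O(n^{2-\beta J/5})=o(1)$.
Fix $\epsilon\in(0,1/2)$ and let $P_\epsilon=(1-\epsilon)P+\epsilon/L$. The functions $\log P_\epsilon(l|\cdot)$ are bounded, and $\log(P/P_\epsilon)\le2\epsilon$.
ReLU networks with one hidden layer are uniformly dense in $C(\mathcal X)$ \cite{leshno}, hence dense in $L^1$ of the input distribution. The cross entropy is Lipschitz in the logits. So some fixed network $u$ satisfies $\E_{\cD}\log[P(y|x)/Q_u(y|x)]\le3\epsilon$.

Choose $k$ and $B$ with $u\in\cU$, and take $\delta=1/n$. Then \eqref{size} holds for large $n$, and $\Gamma=o(n)$. By the law of large numbers, $\cR\le4\epsilon$ with probability tending to one. Apply Theorem 3 and let $\epsilon\to0$. \done

\medskip
For example, depth $D=7$ suffices whenever the inputs have a bounded density in dimension $M\ge11$. No teacher, margin or smoothness of $P(l|x)$ is assumed.

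\section{Dependence on the Sample, the Labels and the Width}\label{reflect}

We examine the bound in four cases. In the first three, $D$, $M$, $L$, $k$ and $B$ are fixed, and the samples are separated.

\medskip
\textbf{The excess term decreases with the sample size.}

If $P=Q_u$ for some $u\in\cU$, then $\cR=(\Gamma+\log(2/\delta))/n$. Up to logarithmic factors, this is $m/n$ for all $n$ allowed by \eqref{size}. At the smallest allowed width it is $n^{-1/2}$.

\medskip
\textbf{The bound is exact for random labels.}

Let the labels be uniform and independent of the inputs, and let $\Gamma=o(n)$. Taking $u=0$ in \eqref{a} gives $1-1/L+o(1)$, and $1-1/L$ is the true error. For two classes with labels flipped at rate $\epsilon$, the limit in Corollary 2 is $2\epsilon(1-\epsilon)$. This is the value found in \cite{harel} for binary networks.

\medskip
\textbf{Much narrower MLPs cannot fit noise.}

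ReLU networks with $p$ parameters and $D$ layers have VC dimension $O(pD\log p)$ \cite{bartlett}. If $m=o(\sqrt{n/\log n})$, Sauer's lemma allows only $e^{o(n)}$ binary labelings of the inputs. For uniform random labels, $\cM_{\cS}$ is then empty with probability tending to one.

\medskip
\textbf{Much wider MLPs can fail even without noise.}

The next theorem shows that the term $m\log n$ in \eqref{gamma} is optimal up to logarithmic factors, even when the input dimension is logarithmic. Its distribution depends on $m$, so it concerns the uniform statements, Theorems 2 and 3.

\paragraph{Theorem 4:} a random minimizer can need a number of examples nearly linear in the width.

Fix $D\ge7$. For each large $m$ there is a distribution with $L=2$, $M=O(\log m)$ and $R^*=0$, on which a reference network with $k=2$ and $B=m^5$ has loss at most $e^{-m}$ at every example. As $m\to\infty$, a random minimizer satisfies, in probability,
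\begin{equation}
\err(\theta)\to\tfrac12\ \text{ if }n\le m/\log^8m,\qquad\quad
\err(\theta)\to0\ \text{ if }n=\lceil m\log^2m\rceil .
\end{equation}
The proof is in Appendix \ref{lower}.

\section{Conclusions}

For ReLU MLPs of sufficient constant depth and of width between about $\sqrt n$ and $n$, the volume of the cross entropy minimizers is as large as the Bayesian evidence of any narrow model, up to a factor $e^{-o(n)}$.
Almost all minimizers therefore satisfy a PAC-Bayesian bound, however noisy the labels, and their error tends to the nearest neighbor error.
It remains open whether the same holds with two hidden layers, whether the vote is consistent at every sample size, and how close the minimizer found by SGD is to a random one.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Related works on random minimizers}\label{related}

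\textbf{Buzaglo \textit{et al.} \cite{buzaglo}; Madhow and Wang \cite{madhow}.}
Both papers bound the volume of the interpolators by embedding a small network that fits the sample. The first treats quantized deep networks and continuous two-layer networks. The second treats deep ReLU networks with weights uniform in a cube. For a teacher of width $k$ and depth $d$, it obtains the rate $kdmD/n$ up to logarithmic factors. Our reference network does not have to fit the sample, and enters only through its cross entropy.

\medskip\noindent
\textbf{Harel \textit{et al.} \cite{harel}; Manoj and Srebro \cite{manoj}.}
These are the closest works. They study binary threshold networks and shortest programs, respectively. We owe to them the plan of fitting the noise at a cost equal to its entropy, and the observation that such a sharp cost determines the error under independent flips. The proof of \eqref{b} is an exponential-moment version of that observation.
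The new ingredient is Theorem 2. It allows real weights and inputs, many classes, and noise that depends on the input. It also works down to width of order $\sqrt n$, whereas the construction in \cite{harel} has width about $n^{3/4}$.

\medskip\noindent
\textbf{Kornowski \textit{et al.} \cite{kornowski}; Nakkiran and Bansal \cite{nakkiran}.}
The first paper analyzes noisy interpolation by two-layer ReLU networks, in dimension one and in high dimension. The second conjectures from experiments that interpolating classifiers reproduce the label distribution on test data. Inequality \eqref{b} proves a statement of this type for random minimizers.

\medskip\noindent
\textbf{Nagayasu and Watanabe \cite{nagayasu}; Wang and Yang \cite{wang}; Alexander \textit{et al.} \cite{alexander}.}
The first two papers study Bayes and Gibbs posteriors of overparameterized ReLU networks, which do not interpolate the noise. Switching off redundant ReLU neurons, as in our Step 4, is an idea from \cite{nagayasu}. The third shows that width harms random interpolators in matrix factorization, in the same spirit as Theorem 4.

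\medskip\noindent
\textbf{Tools.}
Storing $n$ values between two layers of order $\sqrt n$ neurons is known from work on memorization \cite{yun}. Tables of geometrically decreasing size \cite{broder}, and independence obtained from private table cells \cite{siegel}, come from the hashing literature. We also use iterated sawtooth functions \cite{telgarsky}, the Gumbel-max identity (see \cite{maddison}), the chain-rule argument for Bayesian predictors \cite{barron}, and the Hadamard-power method for least eigenvalues (see \cite{nguyen}).

\subsection{The proofs of Lemmas 1, 2 and 3}\label{lemmas}

\subsubsection{The proof of Lemma 1}

In this proof, $\pi$ is the number. By Poisson summation, the density at $t$ equals
\[
1+2\sum_{j\ge1}e^{-2\pi^2s^2j^2}\cos\big(2\pi j(t-z)\big),
\]
which is within $n^{-10}$ of $1$.
The density is also $\sum_{j\in\mathbb Z}\varphi_s(t-z+j)$, where $\varphi_s$ is the $\mathcal N(0,s^2)$ density. By monotonicity, the terms with $|t-z+j|>s\log n$ add up to at most $2\varphi_s(s\log n)+\Pr[|w|>\log n]\le Ce^{-(\log n)^2/2}$. This proves the second claim. \done

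\subsubsection{The proof of Lemma 2}

\emph{One random bit.}
Let $s=n^{J/5}\sqrt{\log n}$. Draw $v\sim\mathcal N(0,s^2I_M)$ and an independent uniform $b\in[0,1]$. Put $\phi(x)=\langle v,x\rangle+b$, and let the bit of $x$ be $1$ if $\phi(x)\bmod1\in(1/4,3/4)$ and $0$ otherwise.
The variable $\phi(x_i)\bmod1$ is uniform and independent of $v$. For $i'\neq i$, the difference $\phi(x_{i'})-\phi(x_i)$ depends only on $v$ and has variance at least $\log n$. By Lemma 1, the two bits agree with probability at most $(1+n^{-10})/2$.

Call the draw \emph{regular} if $\|v\|\le sn\sqrt M$ and, for every $i$,
\[
|\phi(x_i)|\le n^{J/5}\log^2n,\qquad \mathrm{dist}\big(\phi(x_i),\tfrac14+\tfrac12\mathbb Z\big)\ge n^{-2}.
\]
By a union bound, a draw is regular with probability $1-O(1/n)$.

\medskip
\emph{The partition.}
Let $q_j$ be the least integer with $4^{q_j}\ge16n2^{-j}$. Then $q_j=O(\log n)$ and $\sum_j2^{q_j}\le8\sqrt n\sum_j2^{-j/2}\le20\sqrt n$.
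Suppose that at most $n2^{1-j}$ indices remain after removing $I_1,\dots,I_{j-1}$. Form $(a_j,c_j)$ from $2q_j$ independent draws.
A given remaining index shares its pair of strings with another remaining index with probability at most $n2^{1-j}\cdot2\cdot4^{-q_j}\le1/4$.
By Markov's inequality, with probability at least $1/2$, at most half of the remaining indices do so.

All $2q_j$ draws are regular with probability $1-o(1)$, so some outcome has both properties. Fix it, and let $I_j$ be the set of remaining indices whose pair is not shared. Then \eqref{private} holds, and at most $n2^{-j}$ indices remain. After $r$ rounds none remains.

\medskip
\emph{The network.}
Let $\Lambda(t)=\mathrm{dist}(t,2\mathbb Z)$, so that the bit is $\mathbf 1(\Lambda(2\phi)>1/2)$. Put $N=4\lceil n^{1/5}\log^2n\rceil$ and $t=1/2+2\phi(x)/N^J$. For a regular draw, $t\in[0,1]$ on the sample.
The map $t\mapsto\Lambda(Nt)$ sends $[0,1]$ to itself and has $N$ linear pieces, so one hidden layer of $N$ neurons computes it.
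Since $\Lambda(N\Lambda(z))=\Lambda(Nz)$ and $N^J/2$ is even, its $J$-fold iterate is $\Lambda(N^Jt)=\Lambda(2\phi(x))$.

Compose the last copy of this map with the ramp that rises from $0$ to $1$ on $[1/2-n^{-2},1/2+n^{-2}]$. The composite has at most $3N$ pieces, so it still needs only one hidden layer. By regularity, it returns the exact bit on the sample.
Running the $O(\log^2n)$ bits in parallel takes width $O(N\log^2n)=O(n^{1/4})$. All parameters are bounded by $(nM)^C$. \done

\subsubsection{The proof of Lemma 3}

Let $\varepsilon=n^{-1/2}$ and $g(t)=-\log\log(1/t)$. The Gumbel-max identity states that $\arg\max_l\{z_l+g(U_l)\}$ equals $y$ with probability $Q=e^{z_y}/\sum_le^{z_l}$.
We have
\[
|g''(t)|=\frac{|1-\log(1/t)|}{t^2\log^2(1/t)}\le\frac C{\min(t,1-t)^2}.
\]
Interpolate $g$ linearly on $[n^{-3},1-n^{-3}]$, with knots spaced $c\sqrt\varepsilon\min(t,1-t)$ apart. This takes $O(n^{1/4}\log n)$ knots and has error at most $\varepsilon$. Extend the interpolant by constants to a function $\tilde g$ on $[0,1]$. Then $|\tilde g|\le3\log n$.

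Define $G(t)=\tilde g(t/(1-3\varepsilon))$ on the \emph{main interval} $[0,1-3\varepsilon]$, and $G(t)=2K+4\log n$ on the \emph{plateau} $[1-2\varepsilon,1-\varepsilon]$. Make $G$ linear on the two remaining intervals, with $G(1)=G(0)$, and extend it periodically. Its values and slopes are bounded by $Kn^C$.

Suppose first that $Q\le\varepsilon$. The required event holds when $U_y$ lies on the plateau and all other $U_l$ lie in the main interval. This has probability at least $(1-3\varepsilon)^LQ$.

Suppose next that $Q>\varepsilon$. With probability $(1-3\varepsilon)^L$, all $U_l$ lie in the main interval. Given this, the variables $U'_l=U_l/(1-3\varepsilon)$ are independent and uniform.
Apply the Gumbel-max identity with $z_y$ lowered by $3\varepsilon$. With probability at least $e^{-3\varepsilon}Q$, the value $z_y+g(U_y')$ exceeds all other $z_l+g(U'_l)$ by $3\varepsilon$.
Replacing $g$ by $\tilde g$ leaves a margin of at least $\varepsilon$, unless some $U'_l$ lies outside $[n^{-3},1-n^{-3}]$. That exception has probability at most $2Ln^{-3}\le\varepsilon Q$.

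In both cases, the probability is at least $(1-3\varepsilon)^L(e^{-3\varepsilon}-\varepsilon)Q\ge e^{-CL\varepsilon}Q$. \done

\subsection{The proof of Theorem 4}\label{lower}

Write the labels as $\pm1$, and put $M=\lceil50\log m\rceil+1$. Let $y$ be uniform, let $z$ be independent and uniform on the unit sphere of $\R^{M-1}$, and set
\[
x=(m^{-4}y,\;z/2).
\]
The reference network $u_\pm(x)=m^5\sigma(\pm\langle e_1,x\rangle)$ has logit gap $m$, so its loss is at most $e^{-m}$.

Call a list of points of $\mathcal X$ \emph{spread} if their pairwise distances are at least $1/2$. Since $\Pr[\langle z,z'\rangle>1/2]\le e^{-(M-1)/8}\le m^{-6}$, a sample of at most $m^2$ inputs is spread with probability $1-o(1)$. This remains true if their first coordinates are set to zero.
For $n=\lceil m\log^2m\rceil$, condition \eqref{size} holds and $\Gamma=O(m\log m)$. So \eqref{a} with $\delta=1/m$ gives $\err(\theta)\to0$.

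Now let $n\le m/\log^8m$. In this appendix, put $r=\lfloor m/\log^6m\rfloor$ and $\lambda=\log^{-2}m$. The difference of the two logits is $\sqrt2\,\psi(x)$, where $\psi(x)=\langle a,(h_{D-1}(x),1)\rangle$ and $a\sim\mathcal N(0,I_{m+1})$ is independent of the hidden parameters.

\medskip
\emph{Step 1: typical features are well conditioned.}
Fix a spread list of at most $r$ points. Let $F$ be the matrix whose columns are their features $h_{D-1}$.
Let $\mathcal A$ be the event that $\|W_j\|_{\mathrm{op}}\le3\sqrt m$ for all $j<D$, that all activation vectors of the list have norm at most $C$, and that the least singular value of $F$ is at least $\lambda$. We show that $\pi(\mathcal A)\ge1/2$.

Each operator norm bound fails with probability at most $e^{-m/2}$.
For standard Gaussians $g,g'$ with correlation $\varrho$, the function $\mathcal K(\varrho)=\E\,\sigma(g)\sigma(g')$ is the arc-cosine kernel \cite{cho}. It is increasing with $\mathcal K(1)=1/2$, and $\mathcal K''$ is a positive multiple of $(1-\varrho^2)^{-1/2}$. Hence $\mathcal K(\varrho)=\sum_q\alpha_q\varrho^q$ with all $\alpha_q\ge0$, and $\alpha_q\ge cq^{-5/2}$ for even $q\ge2$.

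Suppose that the activation vectors in one layer have norms at most $C$ and pairwise distances at least $c$. Then the vectors $(h,1)$ have norms in $[1,C]$ and pairwise correlations of absolute value at most $1-c$.
So in the next layer, the expected squared norms are bounded above and the expected squared distances are bounded below by positive constants.
By Bernstein's inequality, the next layer has the same property with new constants, except with probability $Cm^2e^{-cm}$. We apply this up to layer $D-2$.

Given that layer, the rows of $\sqrt{m/2}\,F$ are \textit{i.i.d.} Their second moment matrix is $\sum_q\alpha_qR^{\circ q}$, multiplied on both sides by a diagonal matrix with entries at least $1$. Here $R$ is the correlation matrix of the vectors $(h_{D-2},1)$, and $\circ$ denotes the entrywise power.
All terms are positive semidefinite. For some even $q=O(\log m)$, diagonal dominance gives $R^{\circ q}\succeq I/2$. The second moment matrix is therefore at least $c(\log m)^{-5/2}I$.

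Replace by zero each row that has an entry above $C\sqrt{\log m}$. This can only decrease $F^\top F$, and it changes the second moment matrix by at most $1/m$ in norm. The remaining rows have squared norm at most $Cr\log m$.
We use the matrix Chernoff bound \cite{tropp}: a sum of independent positive semidefinite matrices of size at most $r$ and norm at most $b$, with mean at least $\mu I$, is at least $\mu I/2$ except with probability $re^{-\mu/(8b)}$.
Here $\mu/b\ge c(\log m)^{5/2}$. So $F^\top F\succeq c(\log m)^{-5/2}I\succeq\lambda^2I$ with probability $1-o(1)$.

\medskip
\emph{Step 2: the volume of the minimizers.}
Apply Step 1 to a spread sample. On $\mathcal A$, given the hidden parameters, $(\psi(x_i))_{i\le n}$ is a centered Gaussian vector with covariance between $\lambda^2I$ and $CnI$.
Its density on $[-\lambda,\lambda]^n$ is at least $(Cn)^{-n/2}$, and each orthant meets this cube in volume $\lambda^n$. Hence
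\begin{equation}\label{crude}
V_{\cS}\ge e^{-Cn\log m}.
\end{equation}

\medskip
\emph{Step 3: the volume of the networks that use the first coordinate.}
Call $z$ \emph{critical} for $\theta$ if $|\psi(0,z/2)|\le m^{-3}$, and let $s(\theta)$ be the probability that $z$ is critical. Fix $\beta\in(0,1)$. We show that $\pi[s(\theta)>\beta]\le4e^{-r}$ for large $m$.

Fix a spread list of $r$ points $(0,z_i/2)$, with its event $\mathcal A$. By Gaussian isoperimetry, the hidden parameters lie within Euclidean distance $t=\sqrt{2r}$ of a point of $\mathcal A$, except with probability $e^{-t^2/2}=e^{-r}$. Let $h'_j$ be the activations at that point of $\mathcal A$. For each input in the list,
\[
\|h_j-h_j'\|\le\sqrt{2/m}\,\Big[(3\sqrt m+t)\|h_{j-1}-h'_{j-1}\|+t\big(\|h'_{j-1}\|+1\big)\Big].
\]
So each column of $F$ is within $Ct/\sqrt m\le C\log^{-3}m$ of its value at that point.

Take a set $I$ of $\lceil\beta r/2\rceil$ columns. By Mirsky's inequality, the squared changes in the singular values of the submatrix $F_I$ sum to at most its squared Frobenius change, which is $O(|I|\log^{-6}m)=o(|I|\lambda^2)$. Thus at least $|I|/2$ singular values of $F_I$ are at least $\lambda/2$.
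Condition on the hidden parameters and on the last coordinate of $a$. Along the corresponding singular vectors, the components of $(\psi(0,z_i/2))_{i\in I}$ are independent Gaussians with standard deviation at least $\lambda/2$.
If all $z_i$ with $i\in I$ are critical, each component has absolute value at most $\sqrt r\,m^{-3}$. This has probability at most
\[
\big(2\sqrt r\,m^{-3}/\lambda\big)^{|I|/2}\le m^{-|I|}.
\]
Summing over $I$, the prior probability that the list has at least $\beta r/2$ critical points is at most $e^{-r}+2^rm^{-\beta r/2}\le2e^{-r}$.

On the other hand, if $s(\theta)>\beta$, then with probability at least $1/2$ a random list is spread and has at least $\beta r/2$ critical points. Fubini's theorem gives $\pi[s(\theta)>\beta]\le4e^{-r}$.

\medskip
\emph{Step 4: conclusion.}
Except on a set of prior probability $Ce^{-m/2}$, we have $\|a\|\le3\sqrt m$ and $\|W_j\|_{\mathrm{op}}\le3\sqrt m$ for all $j<D$. Then $\psi$ is $C\sqrt m$-Lipschitz, so the first input coordinate changes it by less than $m^{-3}$.
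At a $z$ that is not critical, the prediction therefore does not depend on $y$. It follows that $|\err(\theta)-1/2|\le s(\theta)$. By Step 3 and \eqref{crude}, every spread sample satisfies
\[
\rho_{\cS}\big[\,|\err(\theta)-\tfrac12|>\beta\,\big]\le\big(4e^{-r}+Ce^{-m/2}\big)\,e^{Cn\log m}.
\]
The right side tends to zero because $n\log m\le m/\log^7m=o(r)$. Since $\beta$ was arbitrary, $\err(\theta)\to1/2$ in probability. \done

\end{document}
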